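# CONTINUOUS GAUSS–NEWTON METHOD WITH AN ARBITRARY RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous regularized Gauss–Newton method is studied for a nonlinear ill-posed equation $\varphi(x)=0$ which need not have a solution. Convergence to a minimizer $\hat x$ of $J=\frac12\|\varphi\|^2$ is proved for a residual of any size, without convexity or a closed range assumption. If $J'''$ is Lipschitz continuous, the source condition $x_0-\hat x=J''(\hat x)^\nu v$, $1/2\le\nu\le1$, together with an explicit smallness bound, gives the rate $O(\alpha(t)^\nu)$, where $\alpha(t)$ is the regularization function. Noisy data and less smooth operators are also treated. Examples show that the exponent $1/2$, the smallness bound, the smoothness, the order of decay of $\alpha(t)$ and the rate with respect to the noise level cannot be improved.

## 1. Introduction

Consider the equation
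$$\varphi(x)=0,\tag{1.1}$$
where $\varphi$ acts between real Hilbert spaces $H_1$ and $H_2$ and its Fréchet derivative need not have a closed range. If the model behind $\varphi$ is inexact, then (1.1) has in general no solution, even for error-free measurements. We therefore put $J(x):=\frac12\|\varphi(x)\|^2$ and require only the following.

**Condition A.** For some $0<R\le\infty$ the point $\hat x$ minimizes $J$ on the ball $U:=\{x:\|x-\hat x\|\le R\}$.

Such a point is called a quasi-solution. It need not be unique, and its residual $r:=\varphi(\hat x)$ is arbitrary.

Airapetyan, Ramm and Smirnova [1] introduced a continuous version of Bakushinskii's iteratively regularized Gauss–Newton method [3]:
$$\dot x=-[\varphi'(x)^*\varphi'(x)+\alpha(t)I]^{-1}[\varphi'(x)^*\varphi(x)+\alpha(t)(x-x_0)],\qquad x(0)=x_0.\tag{1.2}$$
Their main theorem gives $\|x(t)-\hat x\|=O(\alpha(t))$ if $r=0$, $\|\varphi'\|\le N_1$, $\|\varphi''\|\le N_2$, and $\hat x-x_0=\varphi'(\hat x)^*\varphi'(\hat x)v$ with a small $v$. Fractional source conditions and noisy data were treated later; see [2, 10] for the continuous method and [5, 9] for the discrete one.

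All these results assume $r=0$, and their proofs depend on it. A residual adds the term $N_2\|r\|\,\|x-\hat x\|/\alpha$ to the inequality for the error. However small $r$ is, this term dominates as $\alpha\to0$.

Less is known for $r\ne0$. Gauss–Newton type iterations for quasi-solutions are analyzed in [11] when $\varphi'(\hat x)$ has a closed range. This excludes compact operators of infinite rank, such as the one in the gravimetry problem of [1]. Tikhonov regularization with unattainable data is considered in [4]. Closest to the present paper is the work of M. M. Kokurin [12, 13] on nonconvex functionals with a Lipschitz Hessian. Under the condition $\hat x-x_0=J''(\hat x)v$ he obtains the rate $O(\alpha)$ for Tikhonov's method and for the iteratively regularized gradient method. Fractional powers of $J''(\hat x)$ occur in [15], where the sufficient conditions concern the values of the functional.

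Our aim is to remove the solvability assumption from the theorem of [1] and to find the weakest power-type source condition under which this is possible. We use the fact that $\sqrt{J-J(\hat x)}$ is semiconvex when $J'''$ is Lipschitz continuous. Up to the constant, this follows from the sum of squares lemma of Fefferman and Phong [7], and it is known in the theory of degenerate Monge–Ampère equations [8]. We give a direct proof with the best constant.

Three further ideas are borrowed from the theory of solvable equations. The smallness condition of the form $L\|w\|<1$ comes from [6], the comparison with the linearized Tikhonov approximation from [16], and the tracking of Tikhonov minimizers inside a region of convexity from [14, 17].

Section 2 contains the statements. The main theorem is proved in Section 3, and its version for less smooth operators in Section 4. Section 5 tests the hypotheses on examples.

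## 2. Continuous Gauss–Newton Method and Convergence Theorems

Throughout, Condition A holds, $\varphi$ is twice Fréchet differentiable in a neighborhood of $U$, and $\|\varphi''\|\le N_2$ on $U$, with $N_2>0$. Put
$$A:=\varphi'(\hat x),\qquad T:=J''(\hat x),\qquad g(x):=\bigl(\|\varphi(x)\|^2-\|r\|^2\bigr)^{1/2}.$$
The operator $T$ is selfadjoint and nonnegative, and
$$(Th,h)=\|Ah\|^2+(r,\varphi''(\hat x)[h,h]).\tag{2.1}$$
Let $S:=T^{1/2}$.

**Definition 2.1.** A regularization function is a positive nonincreasing function $\alpha\in C^1[0,\infty)$ which tends to zero as $t\to\infty$.

**Condition B.** For some $L>0$ the function $g(x)+\frac L2\|x\|^2$ is convex on $U$, and $g(\hat x+h)\le\|Sh\|+\frac L2\|h\|^2$ for $\|h\|\le R$.

Smoothness alone implies this condition.

**Proposition 2.2.** Condition B holds in each of the following cases.

(a) $r=0$. Then $L=N_2$.

(b) $R=\infty$ and $\varphi''$ is constant. Then $L=N_2$.

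(c) On the ball of radius $2R$ about $\hat x$, the functional $J$ is minimal at $\hat x$ and $J'''$ has Lipschitz constant $M_4>0$. Then $L=\sqrt{M/3}$, where $M=M_4$ if $R=\infty$, and otherwise
$$M=\max\Bigl\{M_4,\ \frac{4M_3}{R}+\frac{12M_2}{R^2}+\frac{24M_1}{R^3}\Bigr\},\qquad M_k:=\sup_U\|J^{(k)}\|\quad(k\le3).$$

We allow a data error $\eta\in H_2$, $\|\eta\|\le\delta$, and consider the problem
$$\dot x=-[\varphi'(x)^*\varphi'(x)+\alpha(t)I]^{-1}[\varphi'(x)^*(\varphi(x)+\eta)+\alpha(t)(x-x_0)],\qquad x(0)=x_0.\tag{2.2}$$
The influence of $\eta$ is measured by the nonincreasing function
$$\Lambda(\alpha):=1+\|A(T+\alpha I)^{-1/2}\|^2\le2+N_2\|r\|/\alpha.\tag{2.3}$$
The inequality follows from (2.1).

**Theorem 2.3.** Let Condition B hold, with $L=N_2$ if $r=0$, and let $0<q<1$. There is a number $c>0$, depending only on $q$ and $N_2/L$, with the following property. Suppose that:

(i) $x_0-\hat x=T^{1/2}w$, where $w\perp\ker T$ and $L\|w\|\le q$, and $\|x_0-\hat x\|\le R/4$;

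(ii) $\alpha(t)$ is a regularization function and $\alpha(0)\ge\max\{4Lg(x_0)/(1-q),\ 16g(x_0)^2/R^2\}$;

(iii) $-\dot\alpha\le c\,\alpha^2/(\alpha+N_2\|r\|)$.

Let $I_\delta$ be the interval of those $t\ge0$ for which
$$\delta^2\Lambda(\alpha(t))\le c\min\{\alpha(t)^2/L^2,\ \alpha(t)R^2\},\tag{2.4}$$
so that $I_0=[0,\infty)$. Then the following holds, with $\alpha=\alpha(t)$.

(I) Problem (2.2) has a unique solution on $I_\delta$. It stays in $U$ and satisfies
$$\|\varphi(x(t))\|^2-\|r\|^2\le\frac{\alpha^2}{L^2},\qquad\|x(t)-\hat x\|^2\le\frac{\alpha}{(1-q)L^2}.$$

(II) With $b(\alpha):=\alpha\|(T+\alpha I)^{-1/2}w\|$ and a constant $K$ independent of $t$, $\eta$ and $\delta$,
$$\|x(t)-\hat x\|\le K\Bigl(\alpha+b(\alpha)+\delta\sqrt{\Lambda(\alpha)/\alpha}\Bigr),\qquad t\in I_\delta.\tag{2.5}$$

By the spectral theorem $b(\alpha)=o(\sqrt\alpha)$. If $x_0-\hat x=T^\nu v$ with $1/2\le\nu\le1$, then $b(\alpha)\le\alpha^\nu\|v\|$. Substitution into (2.3)–(2.5) gives the following.

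**Corollary 2.4.** In Theorem 2.3 let $x_0-\hat x=T^\nu v$, $1/2\le\nu\le1$, and let $K_0$ be a sufficiently large constant.

(a) For exact data, $\|x(t)-\hat x\|=O(\alpha(t)^\nu)$.

(b) Stopping at $\alpha(t)=K_0\delta^{1/(\nu+1)}$ gives the error $O(\delta^{\nu/(\nu+1)})$ as $\delta\to0$.

(c) If $A^*A\le aT$ for some $a>0$, stopping at $\alpha(t)=K_0\delta^{2/(2\nu+1)}$ gives the error $O(\delta^{2\nu/(2\nu+1)})$.

**Remark 2.5.** If $r=0$, then $T=A^*A$ and no derivatives beyond the second are needed. For $\hat x-x_0=Tv$ the rate $O(\alpha)$ is then obtained when $N_1N_2\|v\|<1$, whereas [1] needs $N_1N_2\|v\|<(3-\sqrt5)/4$. Condition (iii) becomes $-\dot\alpha/\alpha\le c$. This is the type of restriction used in [1], but unlike [1] we do not compute the constant.

If $r\ne0$, condition (iii) admits $\alpha(t)=\alpha(0)/(1+\beta t)$ with a small $\beta$. The proof of (I) uses (iii) only through the inequality $-\Lambda\dot\alpha/\alpha\le2c$. Hence (I) also holds for exponential regularization functions with a small exponent whenever $A^*A\le aT$.

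A stronger source condition compensates for lower smoothness. We write $J\in\mathrm{Lip}(p)$, where $k<p\le k+1$ and $k$ is an integer, if $J^{(k)}$ is Hölder continuous with exponent $p-k$. Proposition 2.2(c) concerns $p=4$.

**Theorem 2.6.** Let $J\in\mathrm{Lip}(p)$ near $\hat x$. Suppose that either $3<p<4$ and $1/(p-2)<\nu\le1$, or $p=3$ and $\nu=1$. For every $\alpha_0>0$ there is $c>0$ with the following property. If $x_0-\hat x=T^\nu v$ with $\|v\|\le c$, and $\alpha(t)$ is a regularization function with $\alpha(0)=\alpha_0$ and $-\dot\alpha\le c\alpha^2$, then the solution of (1.2) exists for all $t\ge0$ and $\|x(t)-\hat x\|=O(\alpha(t)^\nu)$.

## 3. Proof of Theorem 2.3

We regard (1.2) as a gradient flow of the Tikhonov functional in a variable metric. After verifying Condition B, we describe a region in which the gradient controls the functional (Lemmas 3.1–3.4). Lemma 3.5 shows that the trajectory cannot leave this region, and Lemma 3.6 gives the rate.

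**Proof of Proposition 2.2.** In case (a), $g(x)=\max_{\|u\|\le1}(u,\varphi(x))$, and each function $(u,\varphi(x))+\frac{N_2}2\|x\|^2$ is convex. The upper bound for $g$ is Taylor's formula, since $\|Sh\|=\|Ah\|$.

Consider (b) and (c), with $M:=3N_2^2$ in case (b). For $x\in U$ and $\|h\|=1$ put
$$P(s):=2\Bigl(\sum_{k=0}^3\frac{s^k}{k!}J^{(k)}(x)[h,\dots,h]+\frac{M}{24}s^4-J(\hat x)\Bigr).$$
For $|s|\le R$, Taylor's formula gives $P(s)\ge2(J(x+sh)-J(\hat x))\ge0$. In case (b) we use here that the quartic term of $J(x+sh)$ is $\frac18s^4\|\varphi''[h,h]\|^2$. For $|s|>R$, the term $Ms^4/24$ dominates the terms with $k=1,2,3$ by the choice of $M$.

Thus $P\ge0$ on the real line, and its leading coefficient is $M/12=L^2/4$. Therefore
$$P(s)=|Q(s)|^2,\qquad Q(s)=a_0+a_1s+\tfrac L2s^2,\qquad a_0,a_1\in\mathbb C.$$
The argument of case (a) shows that $|Q(s)|+\frac L2s^2$ is convex.

Let $x$ be an inner point of a segment in $U$ with direction $h$, and put $f(s):=g(x+sh)+\frac L2s^2$. If $g(x)>0$, then $g(x+sh)$ and $|Q(s)|$ are of class $C^2$ near $0$ and differ by $O(s^4)$, so $f''(0)\ge0$. If $g(x)=0$, then $f(s)+f(-s)-2f(0)\ge0$. By Schwarz's theorem, a continuous function whose upper second symmetric derivative is everywhere nonnegative is convex. This proves the first part of Condition B.

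For $x=\hat x$ we have $a_0=0$ and $|a_1|=\|Sh\|$. Hence $g(\hat x+sh)\le|Q(s)|\le s\|Sh\|+\frac L2s^2$ for $0\le s\le R$. $\square$

From now on the hypotheses of Theorem 2.3 hold. We write
$$e=x-\hat x,\quad\xi=x_0-\hat x,\quad\rho=\|w\|,\quad\varepsilon=\frac{1-q}2,\quad\kappa=-\frac{\dot\alpha}\alpha,\quad|h|_\alpha^2=\|Sh\|^2+\alpha\|h\|^2.$$
The positive constants $C$ and $c_1$ depend only on $q$ and $N_2/L$, and $C$ may change from line to line. The number $c$ is chosen after them. Define
$$E_\alpha(x):=\tfrac12g(x)^2+\tfrac\alpha2\bigl(\|x-x_0\|^2-\|\xi\|^2\bigr)=\tfrac12g(x)^2+\tfrac\alpha2\|e\|^2-\alpha(w,Se)$$
and $V:=E+\frac12\alpha^2\rho^2$. We omit the index $\alpha$ and the argument $x$ when they are clear. Note that $E(\hat x)=0$ and $\nabla E=\varphi'(x)^*\varphi(x)+\alpha(x-x_0)$.

**Lemma 3.1.** For $x\in U$,
$$\bigl|g-\|Se\|\bigr|\le\tfrac L2\|e\|^2,\qquad(\xi,e)\le\rho g+\tfrac q2\|e\|^2,\qquad V\ge\varepsilon\alpha\|e\|^2.\tag{3.1}$$
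If $x$ is an interior point of $U$ and $x'\in U$, then
$$E(x')\ge E(x)+(\nabla E(x),x'-x)+\tfrac12(g(x')-g(x))^2+\tfrac12(\alpha-Lg(x))\|x'-x\|^2.\tag{3.2}$$

**Proof.** The function $g(\hat x+se)+\frac L2s^2\|e\|^2$ is convex on $[0,1]$. It vanishes at $s=0$ and has right derivative $\|Se\|$ there. Hence $\|Se\|\le g+\frac L2\|e\|^2$. Together with Condition B this gives the first two inequalities in (3.1). The second of them yields $V\ge\frac12(g-\alpha\rho)^2+\varepsilon\alpha\|e\|^2$.

Next,
$$g(x)(g(x')-g(x))\ge(\nabla J(x),x'-x)-\tfrac L2g(x)\|x'-x\|^2.$$
For $g(x)>0$ this follows from Condition B and $\nabla J=g\nabla g$. For $g(x)=0$ it holds because $\nabla J(x)=0$. To obtain (3.2), insert it into the identity
$$J(x')-J(x)=g(x)(g(x')-g(x))+\tfrac12(g(x')-g(x))^2$$
and expand $\|x'-x_0\|^2$ about $x$. $\square$

**Lemma 3.2.** For every $\alpha>0$ the functional $E$ has a minimizer $y=y_\alpha$ on $U$ with $g(y)\le\alpha\rho$. Moreover,
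$$W(x):=E(x)-E(y)\ge\tfrac12(g(x)-g(y))^2,\qquad x\in U.\tag{3.3}$$

**Proof.** Put $s_*:=(1-\varepsilon)\alpha/L>\alpha\rho$ and
$$\tilde E(x):=\max_{0\le s\le s_*}\bigl(sg(x)-\tfrac12s^2\bigr)+\tfrac\alpha2\bigl(\|x-x_0\|^2-\|\xi\|^2\bigr).$$
Then $\tilde E\le E$, with equality where $g\le s_*$. The function $\tilde E$ is continuous, and $\tilde E-\frac{\varepsilon\alpha}2\|x\|^2$ is convex by Condition B. So $\tilde E$ has a minimizer $y$ on $U$. From $\tilde E(y)\le\tilde E(\hat x)=0$ we get $\|y-x_0\|\le\|\xi\|\le R/4$, and thus $y$ is an interior point.

If $g(y)>0$, then $s\nabla g(y)+\alpha(y-x_0)=0$ with $s=\min\{g(y),s_*\}$. Multiply this by $e=y-\hat x$. Condition B and (3.1) give
$$0\ge s\bigl(g(y)-\tfrac L2\|e\|^2\bigr)+\alpha\|e\|^2-\alpha\rho g(y)-\tfrac{\alpha q}2\|e\|^2\ge(s-\alpha\rho)g(y).$$
Hence $s\le\alpha\rho<s_*$, and so $g(y)=s\le\alpha\rho$. This bound is trivial if $g(y)=0$. Consequently $\tilde E(y)=E(y)$ and $y$ minimizes $E$. Inequality (3.3) follows from (3.2) at the point $y$. $\square$

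The linearized counterpart of $y$ is $z:=\hat x+e_\alpha$, where $e_\alpha:=\alpha(T+\alpha I)^{-1}\xi$. It belongs to $U$, because $\|e_\alpha\|\le\|\xi\|$.

**Lemma 3.3.** With $b=b(\alpha)$ and $x\in U$,
$$2V(x)=|x-z|_\alpha^2+\alpha b^2+g^2-\|Se\|^2,\tag{3.4}$$
$$\|e_\alpha\|\le b,\quad\|Se_\alpha-\alpha w\|\le\sqrt\alpha\,b,\quad\|Se_\alpha\|\le\alpha\rho,\quad V(z)\le2\alpha b^2.\tag{3.5}$$

**Proof.** Completing the square, we find
$$\|Se-\alpha w\|^2+\alpha\|e\|^2=|e-e_\alpha|_\alpha^2+\alpha b^2.$$
This gives (3.4) and, for $e=e_\alpha$, the first two bounds in (3.5). The third bound and the inequality $b^2\le\alpha\rho^2$ follow from the spectral theorem. Finally, (3.1) and (3.4) give
$$2V(z)\le\alpha b^2+L\alpha\rho b^2+\tfrac14L^2b^4\le\tfrac94\alpha b^2.\qquad\square$$

In particular $\varepsilon\alpha\|y-\hat x\|^2\le V(y)\le V(z)$. Thus the Tikhonov minimizers themselves satisfy $\|y_\alpha-\hat x\|\le2b(\alpha)/\sqrt{1-q}$.

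Call $x\in U$ *admissible* for $\alpha$ if
$$W(x)\le\frac{\varepsilon^2\alpha^2}{2L^2},\qquad E(x)\le\frac{\alpha R^2}{16}.\tag{3.6}$$
The point $y$ is admissible. Put
$$G:=\varphi'(x)^*\varphi'(x)+\alpha I,\qquad\|h\|_G^2:=(Gh,h),\qquad\gamma:=\|G^{-1/2}\nabla E(x)\|.$$

**Lemma 3.4.** Every admissible point satisfies
$$\|e\|\le\tfrac34R,\quad Lg\le(1-\varepsilon)\alpha,\quad V\le\frac{\alpha^2}{2L^2},\quad L^2\|e\|^2\le\frac\alpha{2\varepsilon},\tag{3.7}$$
$$\|h\|_G^2\le2\|Ah\|^2+C\alpha\|h\|^2\le C\Lambda|h|_\alpha^2\quad(h\in H_1),\qquad|x-z|_\alpha^2\le CV.\tag{3.8}$$
Furthermore:

(a) if the first inequality in (3.6) is an equality, then $\Lambda\gamma^2\ge c_1\alpha^2/L^2$;

(b) if $E\ge0$, then $\Lambda\gamma^2\ge c_1(E+g^2)$;

(c) if $V\ge4\alpha b^2$, then $\Lambda\gamma^2\ge c_1V$.

**Proof.** We have $\|x-x_0\|^2\le\|\xi\|^2+2E/\alpha\le3R^2/16$, which gives the first bound in (3.7). By (3.3),
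$$Lg\le Lg(y)+\varepsilon\alpha\le(q+\varepsilon)\alpha=(1-\varepsilon)\alpha.$$
Since $E(y)\le0$, we also have $V\le W+\frac12\alpha^2\rho^2\le\alpha^2/(2L^2)$. The last bound in (3.7) now follows from (3.1).

Consequently $\|\varphi'(x)-A\|^2\le N_2^2\|e\|^2\le C\alpha$, which proves the first part of (3.8). For the second part, (3.4), (3.1) and (3.7) give
$$|x-z|_\alpha^2\le2V+Lg\|e\|^2+\tfrac14L^2\|e\|^4\le2V+C\alpha\|e\|^2\le CV.$$
From (3.1), (3.7) and (3.8) we also get
$$|e|_\alpha^2\le C(g^2+\alpha\|e\|^2)\le C\alpha^2/L^2,\qquad(\nabla E,h)\le\gamma\|h\|_G\le C\gamma\sqrt\Lambda\,|h|_\alpha.$$

Now apply (3.2) three times, using $\alpha-Lg\ge\varepsilon\alpha$. Since $x$ and $y$ are both admissible, $|x-y|_\alpha\le C\alpha/L$. So $x'=y$ gives
$$W\le(\nabla E,x-y)\le C\gamma\sqrt\Lambda\,\alpha/L,$$
which proves (a). If $E\ge0$ and $Z:=E+g^2+\alpha\|e\|^2$, then $x'=\hat x$ gives
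$$\tfrac\varepsilon2Z\le(\nabla E,e)\le C\gamma\sqrt{\Lambda Z},$$
which proves (b). If $V\ge4\alpha b^2$, then $x'=z$ and (3.5) give
$$\tfrac12V\le V(x)-V(z)\le(\nabla E,x-z)\le C\gamma\sqrt{\Lambda V},$$
which proves (c). $\square$

Equation (2.2) reads $G\dot x=-\nabla E-\varphi'(x)^*\eta$, and $\|G^{-1/2}\varphi'(x)^*\|\le1$. Therefore, along a solution,
$$(\nabla E,\dot x)\le-\gamma^2+\gamma\delta\le\tfrac12(\delta^2-\gamma^2),\qquad\frac{dE}{dt}=(\nabla E,\dot x)-\kappa\bigl(E-\tfrac12g^2\bigr).\tag{3.9}$$
By (iii) and (2.3), $\kappa\Lambda\le2c$.

**Lemma 3.5.** If $c<c_1/16$, the solution of (2.2) exists on $I_\delta$, and $x(t)$ is admissible for $\alpha(t)$.

**Proof.** The right side of (2.2) is continuous and locally Lipschitz in $x$ in the interior of $U$, so there is a unique local solution. At $t=0$ both $W$ and $E$ are at most $\frac12g(x_0)^2$. By (ii), both inequalities (3.6) are then strict. The function $\min_UE_\alpha$ is concave in $\alpha>0$, hence continuous, so $W$ is continuous along the solution.

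Suppose that one of the inequalities (3.6) first becomes an equality at $t_1\in I_\delta$. If $E=\alpha R^2/16$ at $t_1$, then (3.9), (2.4) and Lemma 3.4(b) give there
$$2\Lambda\alpha\frac d{dt}\frac E\alpha\le\Lambda(\delta^2-\gamma^2+\kappa g^2)\le16cE-c_1(E+g^2)+2cg^2<0.$$
This is impossible, because $E/\alpha$ is smaller before $t_1$.

If equality holds for $W$, fix $y_1:=y_{\alpha(t_1)}$ and put $\tilde W(t):=E_{\alpha(t)}(x(t))-E_{\alpha(t)}(y_1)$. Then $\tilde W\le W$, with equality at $t_1$. Hence $\tilde W/\alpha^2$ has a nonnegative derivative at $t_1$. On the other hand, (3.9), (2.4), (3.7) and Lemma 3.4(a) give there
$$2\Lambda\alpha^2\frac d{dt}\frac{\tilde W}{\alpha^2}\le\Lambda\bigl(\delta^2-\gamma^2+\kappa(2W+g^2)\bigr)\le(c-c_1+4c)\frac{\alpha^2}{L^2}<0.$$
Thus the solution remains admissible. By (3.7) it stays in a bounded set at a positive distance from the boundary of $U$. Its velocity is then bounded on bounded time intervals, so it extends to all of $I_\delta$. $\square$

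Conclusion (I) follows from Lemma 3.5 and (3.7).

**Lemma 3.6.** Let $\Theta(t)\ge\Lambda\kappa^2\|Ae_\alpha\|^2$ be a continuous function such that $\Theta/\alpha^3$ is nondecreasing in $t$. If $c$ is sufficiently small, then on $I_\delta$
$$V\le\frac{\alpha^3}{2L^2\alpha(0)}+C\Omega,\qquad\Omega:=\alpha b^2+\Lambda\delta^2+\Theta.\tag{3.10}$$

**Proof.** Inequality (3.2) with $x'=\hat x$ gives $E+\frac12g^2\le(\nabla E,e)\le\gamma\|e\|_G$. Hence, by (3.9),
$$\dot V+2\kappa V=(\nabla E,\dot x)+\kappa\bigl(E+\tfrac12g^2\bigr)\le-\gamma^2+\gamma(\delta+\kappa\|e\|_G)\le-\tfrac12\gamma^2+\delta^2+\kappa^2\|e\|_G^2.$$
Consider a time at which $V\ge4\alpha b^2$. From $e=(x-z)+e_\alpha$, (3.5) and (3.8) we get
$$\|e\|_G^2\le C\Lambda V+4\|Ae_\alpha\|^2.$$
Lemma 3.4(c) now yields, for small $c$,
$$\Lambda(\dot V+3\kappa V)\le\bigl(-\tfrac12c_1+Cc^2+2c\bigr)V+\Lambda\delta^2+4\Theta\le-\tfrac14c_1V+4\Omega.$$
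So $V/\alpha^3$ decreases whenever $V>C_*\Omega$, where $C_*:=\max\{4,16/c_1\}$.

The function $\Omega/\alpha^3$ is nondecreasing in $t$, because $b^2/\alpha^2=((T+\alpha I)^{-1}w,w)$. Therefore $V/\alpha^3$ never exceeds the larger of its initial value and $C_*\Omega/\alpha^3$. The initial value is estimated by (3.7). $\square$

It remains to prove (II). We distinguish two cases.

*The case $r\ne0$.* Put $\sigma:=N_2\|r\|$. Then $\Lambda\kappa^2\le2c^2\alpha/\sigma$, so we may take $\Theta=2c^2\|A\|^2\alpha b^2/\sigma$. From (3.1) and (3.10),
$$\|e\|^2\le C\Bigl[\frac{\alpha^2}{L^2\alpha(0)}+\Bigl(1+\frac{\|A\|^2}\sigma\Bigr)b^2+\frac{\Lambda\delta^2}\alpha\Bigr].\tag{3.11}$$
This is (2.5).

*The case $r=0$.* Here $L=N_2$, $T=A^*A$, $\Lambda\le2$ and $\kappa\le c$. By (3.5) we may take $\Theta=2c^2\alpha^2\rho^2$. Then (3.1), (3.10) and (2.4) give
$$L^2\|e\|^2/\alpha\le C\bigl(\alpha/\alpha(0)+L^2b^2/\alpha+c\bigr).$$
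Since $b^2/\alpha\to0$, for small $c$ there is a time $t_*$, independent of $\eta$ and $\delta$, such that $L\|e\|\le\varepsilon\sqrt\alpha$ for $t\in I_\delta$, $t\ge t_*$. For $t\le t_*$, estimate (2.5) follows from (I).

Let $A=OS$ be the polar decomposition, and put $\tilde w:=Ow$. Then $\xi=A^*\tilde w$, $\|\tilde w\|\le\rho$ and $\|\alpha\tilde w-Ae_\alpha\|\le\sqrt\alpha\,b$. With $A_x:=\varphi'(x)$, equation (2.2) becomes
$$\begin{aligned}G(\dot e+e)={}&\alpha(A-A_x)^*\tilde w+A_x^*A_xe_\alpha\\&+A_x^*\bigl[(A_xe-\varphi(x))-\eta+(A-A_x)e_\alpha+(\alpha\tilde w-Ae_\alpha)\bigr].\end{aligned}$$
The operators $\alpha G^{-1}$, $G^{-1}A_x^*A_x$ and $2\sqrt\alpha\,G^{-1}A_x^*$ have norm at most one. Hence, for $t\ge t_*$,
$$\|\dot e+e\|\le q\|e\|+b+\frac{\frac L2\|e\|^2+\delta+L\|e\|b+\sqrt\alpha\,b}{2\sqrt\alpha}\le(1-\varepsilon)\|e\|+2b+\frac\delta{\sqrt\alpha}.$$
Take $c\le\varepsilon/2$. Wherever $u:=\|e\|/\alpha$ is positive, we obtain
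$$\dot u\le-\tfrac\varepsilon2u+F,\qquad F:=(2b+\delta/\sqrt\alpha)/\alpha.$$
Since $F$ is nondecreasing in $t$, it follows that $u(t)\le u(t_*)+2F(t)/\varepsilon$. By (I), $u(t_*)$ is bounded independently of $\eta$ and $\delta$. This gives (2.5), and Theorem 2.3 is proved. $\square$

## 4. Proof of Theorem 2.6

Condition B is no longer available. Instead, the minimality of $\hat x$ forces the third derivative of $J$ to be small on the subspaces where $T$ is small.

If $T=0$, then $x(t)\equiv\hat x$, so let $T\ne0$. In this section $C$ may depend on $\varphi$, $\hat x$, $p$, $\nu$ and $\alpha_0$. Put
$$N(e):=\nabla J(\hat x+e)-Te,\qquad\|h\|_*:=\|T^{1-\nu}h\|\qquad(T^0:=I).$$

**Lemma 4.1.** For all sufficiently small $e$ and all $h\in H_1$,
$$|(N(e),h)|\le C\bigl(\|e\|_*\|e\|\,\|h\|+\|e\|^2\|h\|_*+\|e\|^{1+1/\nu}\|h\|\bigr).$$

**Proof.** For $\nu=1$ this follows from the Lipschitz continuity of $J''$. Let $\nu<1$, so that $p>3$ and $\mu:=1/(p-2)<\nu$. Put $\Phi:=J'''(\hat x)$. Then
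$$\bigl|(N(e),h)-\tfrac12\Phi[e,e,h]\bigr|\le C\|e\|^{p-1}\|h\|,$$
and $p-1>1+1/\nu$. It remains to estimate $\Phi$.

For $\|h\|=1$ and small $s>0$, the inequalities $J(\hat x\pm sh)\ge J(\hat x)$ give
$$|\Phi[h,h,h]|\le3(Th,h)/s+Cs^{p-3}.$$
Since $\Phi$ is bounded, this holds for all $s>0$ after $C$ is enlarged. Take $s=\lambda^\mu$ and polarize. We find that the trilinear form $\Phi$ has norm at most $C\lambda^{1-\mu}$ on the spectral subspace of $T$ corresponding to $[0,\lambda]$.

Let $P_j$ be the orthogonal projection onto this subspace for $\lambda_j=2^{-j}\|T\|$, and put $\Phi_j:=\Phi[P_je,P_je,P_jh]$. Then $P_0=I$ and $\Phi_j\to0$, so
$$\Phi[e,e,h]=\sum_{j\ge0}(\Phi_j-\Phi_{j+1}).$$
Each difference is a sum of three terms in which $P_j-P_{j+1}$ acts on one argument. Since $\|(P_j-P_{j+1})h\|\le\lambda_{j+1}^{\nu-1}\|h\|_*$, and likewise for $e$, we get
$$|\Phi_j-\Phi_{j+1}|\le C\lambda_j^{\nu-\mu}\bigl(\|e\|_*\|e\|\,\|h\|+\|e\|^2\|h\|_*\bigr).$$
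Summation over $j$ finishes the proof. $\square$

We keep the notation $E$, $G$, $\kappa$, $e_\alpha$, $z$ and $|\cdot|_\alpha$. Choose first a small $\theta\in(0,1)$ and then a small $c\le\theta^2$; the constants $C$ depend on neither. Put
$$\omega:=\theta\alpha^{\nu+1/2},\qquad d:=x-z,\qquad\zeta:=T(T+\alpha I)^{-1}e_\alpha,\qquad Y:=E(x)-E(z).$$

Suppose that $|d|_\alpha\le\omega$. Since $1/2\le\nu\le1$, the spectral theorem shows that each of the vectors $h=e_\alpha,\zeta,d$ satisfies
$$\|h\|\le\theta\alpha^\nu,\qquad\|h\|_*\le\theta\alpha.\tag{4.1}$$
Lemma 4.1 then gives
$$|(N(e_\alpha+sd),d)|+|(N(e_\alpha+sd),\zeta)|\le C\theta\omega^2,\qquad0\le s\le1.\tag{4.2}$$
As $\nabla E(z+sd)=s(T+\alpha I)d+N(e_\alpha+sd)$, it follows that
$$\bigl|Y-\tfrac12|d|_\alpha^2\bigr|+\bigl|(\nabla E(x),d)-|d|_\alpha^2\bigr|\le C\theta\omega^2.\tag{4.3}$$

At $t=0$ we have $|d|_\alpha\le C\|v\|\le C\theta\omega$. So for small $\theta$ the inequalities $|d|_\alpha<\omega$ and $Y<\omega^2/4$ hold initially.

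Suppose that one of them first fails at $t_1$. By (4.3), $|d|_\alpha=\omega$ would imply $Y>\omega^2/4$. Therefore $Y=\omega^2/4$ at $t_1$, and (4.3) gives $(\nabla E(x),d)\ge\omega^2/4$. With (4.1) this means that
$$\Gamma:=\|\nabla E(x)\|\ge\sqrt\alpha\,\omega/4.$$

Direct calculation gives $\dot z=-\kappa\zeta$ and $\alpha(x_0-z)=(T+\alpha I)\zeta$. Also $\|G\|\le C$. Hence, at $t_1$,
$$\begin{aligned}\dot Y&=(\nabla E(x),\dot x)-(\nabla E(z),\dot z)+\dot\alpha\bigl(\tfrac12\|d\|^2+(z-x_0,d)\bigr)\\&\le-\Gamma^2/C+\kappa\bigl(\zeta,\ N(e_\alpha)+\nabla E(x)-N(e_\alpha+d)\bigr)\\&\le-\Gamma^2/C+\kappa\Gamma\omega/\sqrt\alpha+C\kappa\omega^2,\end{aligned}$$
where the last step uses (4.1) and (4.2). Since $\kappa\le c\alpha$ and $\omega\le4\Gamma/\sqrt\alpha$, we obtain for small $c$
$$\omega^2\frac d{dt}\frac Y{\omega^2}=\dot Y+(2\nu+1)\kappa Y\le-\Gamma^2/C+Cc\,\Gamma^2<0.$$
This contradicts the choice of $t_1$.

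Thus (4.1) holds along the whole trajectory, and $\|x(t)-\hat x\|\le2\theta\alpha(t)^\nu$. Global existence follows as in Lemma 3.5. $\square$

## 5. Examples

In the first two examples $H_1=\ell^2$ with the standard basis $\mathbf e_n$, $s_n:=2^{-n}$, and $r_0>0$ is arbitrary. If $\nabla J(x_0)=0$, the solution of (1.2) is constant for every regularization function.

**Example 5.1 (the smallness bound and the exponent $1/2$).** Let
$$\varphi(x)=\bigl(r_0,\ (s_nx_n-\tfrac12x_n^2)_{n\ge1}\bigr)\in\mathbb R\oplus\ell^2,\qquad\hat x=0.$$
Here $T=\operatorname{diag}(s_n^2)$, and $L=N_2=1$ by Proposition 2.2(b). The points $x_0=s_n\mathbf e_n$ are critical for $J$ and tend to $\hat x$. They satisfy $x_0=T^{1/2}\mathbf e_n$, so $L\|w\|=1$. For every $0<\nu<1/2$ they also satisfy $x_0=T^\nu v$ with $\|v\|=s_n^{1-2\nu}\to0$.

Thus neither $q=1$ nor $\nu<1/2$ can be allowed, even for a fixed quadratic operator.

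**Example 5.2 (smoothness).** Let $k<p\le k+1$ with $k\in\{2,3\}$. Choose $\psi\in C^\infty(\mathbb R)$ equal to $s^2/2$ near $0$, positive for $s\ne0$, and constant for $|s|\ge1$. Put
$$f(x)=\sum_ns_n^p\,\psi(x_n/s_n),\qquad\varphi(x)=\bigl(r_0^2+2f(x)\bigr)^{1/2}\in\mathbb R.$$
The series and its derivatives up to order $k$ converge uniformly. The form $f^{(k)}(x)$ is diagonal, with entries $s_n^{p-k}\psi^{(k)}(x_n/s_n)$. These are Hölder continuous with exponent $p-k$, uniformly in $n$. Hence $J$ and $\varphi$ belong to $\mathrm{Lip}(p)$, and $\varphi'$ and $\varphi''$ are bounded.

The only global minimizer is $\hat x=0$, and $T=\operatorname{diag}(s_n^{p-2})$. The points $x_0=2s_n\mathbf e_n$ are critical for $J$, and $x_0=T^\nu v$ with $\|v\|=2s_n^{1-\nu(p-2)}$. So convergence fails for arbitrarily small $v$ whenever $0<\nu<1/(p-2)$.

In particular, $\nu=1/2$ requires $p\ge4$, and $\nu=1$ requires $p\ge3$. The solvability assumption therefore cannot be deleted from the theorem of [1] without additional smoothness. Theorem 2.6 and this example leave open only the borderline $\nu=1/(p-2)$, $3<p<4$.

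**Example 5.3 (the regularization function).** Let $x=(u,m)\in\mathbb R^2$ and
$$\varphi(x)=(u,\ \cos(u+m),\ \sin(u+m)),\qquad\hat x=0,\qquad x_0=(u_0,0),\quad u_0>0.$$
Then $\|r\|=1$, $g=|u|$, $T=\operatorname{diag}(1,0)$ and $x_0=Tx_0$. Condition B holds with any $L>0$.

Put $n:=u-\alpha u_0/(1+\alpha)$ and $\Delta:=1+3\alpha+\alpha^2$. Problem (1.2) becomes
$$\dot n=\frac{\alpha m-(1+\alpha)^2n}\Delta-\frac{\dot\alpha u_0}{(1+\alpha)^2},\qquad\dot m=\frac{(1+\alpha)n-(2+\alpha)\alpha m}\Delta,$$
with $n(0)>0$ and $m(0)=0$. The off-diagonal coefficients and the free term of this linear system are nonnegative, so $n>0$ and $m>0$ for $t>0$. Consequently $\dot m\ge-2\alpha m$, and
$$\|x(t)-\hat x\|\ge m(1)\exp\Bigl(-2\int_1^t\alpha(s)\,ds\Bigr),\qquad t\ge1.$$

If $\alpha$ is integrable, for instance exponential, then $x(t)$ does not converge to $\hat x$. If $\limsup t\alpha(t)<1/4$, for instance if $-\dot\alpha=5\alpha^2$, then the bound $O(\sqrt\alpha)$ fails. So for $r\ne0$ the order $\alpha^2$ in condition (iii) is best possible.

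**Example 5.4 (noisy data).** Let $1/2\le\nu\le1$. For small $a>0$ put $\lambda=(2a)^{1/\nu}$ and $\delta=\lambda a+a^3/2$. On $H_1=\mathbb R$ consider the two operators
$$\varphi_\beta(x)=\bigl(x-\beta,\ \tfrac12x^2-1+\lambda\bigr),\qquad\beta\in\{0,\delta\},$$
with $x_0=0$. Here $J'(x)=\lambda x+x^3/2-\beta$, so the quasi-solutions are $0$ and $a$, and $T\ge\lambda$.

Both problems satisfy the source conditions with $L=N_2=1$, $|v|\le1/2$ and $|w|\le1/2$. One regularization function serves for all small $a$, and the constants in (3.11) remain bounded as $a\to0$.

The two operators differ by a constant vector of length $\delta$. At this noise level, any method therefore has error at least $a/2$ for one of them. Since $\delta\asymp a^{1+1/\nu}$, this error is of order $\delta^{\nu/(\nu+1)}$. Thus no method improves the rate in Corollary 2.4(b) uniformly over this class of problems.
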